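# A Distribution-Preserving Relaxation Theorem for Absolutely Continuous Ensembles with Applications to Transport and Attractivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infinite-time relaxation theorem of Ingalls, Sontag and Wang approximates a relaxed trajectory, within any positive continuous tolerance, by an ordinary trajectory whose initial value is in general different. We ask whether a probability distribution of relaxed trajectories can be approximated in this way without changing the *distribution* of initial values. For real analytic control-affine systems with one input, the answer is yes whenever the state has an absolutely continuous law at almost every time: the initial values need only be permuted. This can happen although no trajectory can keep its own initial value. The result extends to several inputs under a condition on the faces of the control set visited, and to smooth systems under a rank condition. For locally Lipschitz control-affine systems, with laws absolutely continuous at all times, the initial distribution can be kept if an arbitrarily small fraction of the trajectories is given up. A smooth example shows that this fraction cannot always be zero. We give applications to bang-bang transport of measures and to almost global attractivity.

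# 1 Introduction

Systems driven by relays, switches or bounded disturbances often have nonconvex sets of velocities. In this note we consider the differential inclusions given by control systems

$$\dot x(t)=f(t,x(t),u(t)),\qquad u(t)\in U, \tag{1.1}$$

where $x(t)\in\mathbb R^n$, $f(t,x,u)=f_0(t,x)+\sum_{i=1}^m u_if_i(t,x)$, and $U\subset\mathbb R^m$ is compact and nonempty. Every switched system with finitely many modes has this form. The relaxation of (1.1) is

$$\dot z(t)=f(t,z(t),v(t)),\qquad v(t)\in\operatorname{co}U. \tag{1.2}$$

For locally Lipschitz data, the Filippov–Ważewski Theorem (cf. [4]) approximates a solution of (1.2) on a compact interval by solutions of (1.1) that start at the same point.

Ingalls, Sontag and Wang treated noncompact intervals, in finite dimensions in [11] and in Banach spaces in [12]; see [8] for hybrid systems. Given a relaxed solution $z$ on $[0,\infty)$ and a continuous $r>0$, they find an ordinary solution $\gamma$ with

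$$|\gamma(t)-z(t)|\le r(t)\qquad\forall\,t\ge0. \tag{1.3}$$

Their examples show that one cannot also require $\gamma(0)=z(0)$.

Suppose now that $z$ is one member of a population of relaxed trajectories. Applying the theorem to each member gives no control over where the new initial values fall. They might all lie in a null set, which would make the approximation useless for questions about typical initial states. It is therefore natural to ask whether (1.3) can be achieved with

$$\gamma(0)\ \text{ and }\ z(0)\ \text{ equal in distribution.} \tag{1.4}$$

Our main result, Theorem 3.1, shows that (1.3) and (1.4) can hold together exactly. Each ordinary trajectory starts at the initial value of one member and follows another, and the correspondence is a measure-preserving bijection. For real analytic systems with one input, and so for analytic switched systems with two modes, the only hypothesis is that the population be absolutely continuous where it uses relaxed controls. With several inputs we add a condition on the faces of $\operatorname{co}U$ visited by the controls, and for smooth systems a condition on Lie ranks. Theorem 4.1 covers locally Lipschitz systems and arbitrary $U$, again for absolutely continuous populations, but obtains (1.3) only with probability greater than $1-\varepsilon$.

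We remark that the effect is collective. Individual relaxed trajectories can be matched exactly at both ends under normality assumptions (cf. [19, 21], and [5] for state constraints). In Example 5.1, by contrast, every member fails to be approximable from its own initial value, and yet Theorem 3.1 applies. The relaxation theorem of Bonnet and Frankowska [7] for evolutions of measures concerns compact intervals and reaches the terminal measure only approximately. Exact steering of smooth densities is known for bracket generating systems without drift or control constraints [1, 16].

The proof rearranges trajectories along finite cycles, an idea familiar from cyclical monotonicity in optimal transport [10]. The cycles run forward along ordinary arcs and backward along members of the population, like augmenting paths in network flows [9]. The main new step is to show that absolute continuity forces such cycles to exist.

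# 2 Preliminaries

Fix $0<T\le\infty$ and times $0=T_0<T_1<\cdots$ with $T_j\to T$. The maps $f_i:\mathbb R^{1+n}\to\mathbb R^n$ are always at least locally Lipschitz. We write $\operatorname{ri}$ for relative interior, $|S|$ for the Lebesgue measure of a set $S$, and $\bar z(t)=(t,z(t))$ for the graph of a trajectory.

**Definition 2.1** A *process* on an interval is a pair $(z,v)$ satisfying (1.2), with $v$ measurable and $z$ locally absolutely continuous. It is *ordinary* if $v(t)\in U$ for almost every $t$.

The processes on $[0,T)$ form a closed subset $\Omega$ of $C([0,T),\mathbb R^n)\times L^1_{\rm loc}([0,T),\mathbb R^m)$, where the first factor carries the topology of locally uniform convergence. We fix a complete metric on $\Omega$ and write $\omega=(z_\omega,v_\omega)$. Controls are represented by their Lebesgue values, so $v_\omega(t)$ is jointly measurable.

**Definition 2.2** An *ensemble* is a Borel probability measure $P$ on $\Omega$. Its *chattering measure* is the measure on $\mathbb R^{1+n}$ given by

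$$\chi(B)=\int\big|\{t:\ \bar z_\omega(t)\in B,\ v_\omega(t)\notin U\}\big|\,dP(\omega).$$

A *permutation* of a Borel set $A\subseteq\Omega$ is an invertible $P$-preserving transformation of $A$, modulo null sets.

The same formula defines the chattering measure of any measurable family of processes indexed by a subset of $\Omega$. If $z_\omega(t)$ has an absolutely continuous law for almost every $t$, then $\chi$ is absolutely continuous by Fubini's theorem.

For the rest of this section the $f_i$ are $C^\infty$. Let $X_v=\partial_t+f(t,x,v)\cdot\partial_x$, a vector field on $\mathbb R^{1+n}$ that depends affinely on $v$. For compact $V\subseteq U$, let $\mathcal L_V$ be the Lie algebra generated by $\{X_u:u\in V\}$.

**Definition 2.3** A *$V$-chart* is an open set $W\subseteq\mathbb R^{1+n}$ with coordinates $(y,c)\in\mathbb R^{d+1}\times\mathbb R^{n-d}$ such that $\mathcal L_V$ spans exactly the $y$-directions at every point of $W$. The level sets of $c$ in $W$ are its *leaves*.

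By the Frobenius theorem, a point lies in a $V$-chart if the rank of $\mathcal L_V$ is constant near it. Along a process with control in $\operatorname{co}V$ and graph in $W$, the coordinate $c$ is constant.

**Definition 2.4** Let $\{X_u:u\in V\}$ be smooth vector fields on a manifold $M$. We write $p\ll q$ if, for some $u^1,\dots,u^l\in V$, the map

$$(s_1,\dots,s_l)\mapsto e^{s_lX_{u^l}}\cdots e^{s_1X_{u^1}}p\in M$$

takes the value $q$ at a point of $(0,\infty)^l$ where it is a submersion.

This relation is transitive, and it survives the addition of forward arcs at either end. By the implicit function theorem it is *stable*: it persists under small changes of $p$ and $q$, and under changes of the fields that are $C^\infty$-small on compact sets. If the fields are bracket generating, Krener's theorem [17] (see also [2, Chapter 8]) says that every $p$ lies in the closure of $\{q:p\ll q\}$ and in the closure of $\{q:q\ll p\}$.

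The next lemma collects the facts we need about nilpotent approximation.

**Lemma 2.5** Let $M$ be a leaf of a $V$-chart. Each $p\in M$ is the origin of local coordinates on $M$, with dilations $\delta_\tau y=(\tau^{\kappa_0}y_0,\dots,\tau^{\kappa_d}y_d)$, $\kappa_j\ge1$, such that the following hold.

(a) As $\tau\to0$, the fields $\tau(\delta_\tau^{-1})_*X_v$, $v\in\operatorname{co}V$, converge in $C^\infty$ on compact sets, uniformly in $v$, to fields $\hat X_v$ on $\mathbb R^{d+1}$. All linear combinations of the $\hat X_v$ are complete, and $\{\hat X_u:u\in V\}$ is bracket generating everywhere.

(b) For any set $G\subseteq M$, every $p\in G$ outside a null subset of $M$ has this property: for each nonempty bounded open $O\subset\mathbb R^{d+1}$, the set $\delta_\tau O$ meets $G$ for all small $\tau$.

*Proof.* Choose finitely many of the $X_u$, $u\in V$, that span the others with constant coefficients, and take privileged coordinates for them. Part (a) is the standard nilpotent approximation [6], [13, Section 3].

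Volume is locally doubling for the associated sub-Riemannian distance [18]. Hence almost every point of $\overline G$ is a density point of $\overline G$ with respect to its balls. By the ball-box theorem [6, 13], $\delta_\tau O$ lies in a ball of radius $C\tau$ about $p$ and fills a proportion of it bounded away from zero. At a density point it therefore meets $\overline G$ for small $\tau$. Being open, it meets $G$. ∎

We also use Rokhlin's product theorem [20].

**Lemma 2.6** Let $c$ be a Borel map from a standard finite measure space $(B,P)$ to a Euclidean space, and let $\lambda=c_*P$. If almost all conditional probabilities $P_c$ are nonatomic, then $(B,P)$ is isomorphic modulo null sets to the product of $\lambda$ with Lebesgue measure on $[0,1]$, in such a way that $c$ becomes the first projection. □

# 3 Approximations of Relaxed Ensembles

We now state the main result.

**Theorem 3.1** *Let the $f_i$ be $C^\infty$. Let $P$ be an ensemble and $\mathcal V$ a countable family of compact subsets of $U$ with the following properties.*

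*(H1) The chattering measure of $P$ is absolutely continuous.*

*(H2) For almost every $\omega$ and almost every $t$ with $v_\omega(t)\notin U$, there is $V\in\mathcal V$ such that $v_\omega(t)\in\operatorname{ri}\operatorname{co}V$ and $v_\omega(s)\in\operatorname{co}V$ for almost every $s$ near $t$.*

*(H3) For each $V\in\mathcal V$, the rank of $\mathcal L_V$ is locally constant near almost every point of $\mathbb R^{1+n}$.*

*Let $r:[0,T)\to\mathbb R_{>0}$ be continuous. Then there are a permutation $\pi$ of $\Omega$ and a measurable family of ordinary processes $(\gamma_\omega,u_\omega)$ such that, for almost every $\omega$,*

$$\gamma_\omega(0)=z_\omega(0),\qquad |\gamma_\omega(t)-z_{\pi\omega}(t)|\le r(t)\quad\forall\,t\in[0,T).$$

*Moreover, $\gamma_\omega(T_j)$ and $z_\omega(T_j)$ have the same law for every $j$.*

**Corollary 3.2** *Let the $f_i$ be real analytic and let $P$ satisfy (H1). The conclusion of Theorem 3.1 holds in each of the following cases:*

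*(i) $U$ contains the relative boundary of $\operatorname{co}U$, as it always does when $m=1$;*

*(ii) almost every $v_\omega$ takes its values in $U\cup\operatorname{ri}\operatorname{co}U$;*

*(iii) $U$ is finite, and almost every $v_\omega$ is real analytic on an open set of times of full measure, which may depend on $\omega$.*

*Proof.* The rank of $\mathcal L_V$ is maximal outside the zero set of a nonzero analytic function, which gives (H3). In cases (i) and (ii) take $\mathcal V=\{U\}$.

In case (iii) let $\mathcal V$ consist of all nonempty subsets of $U$. On an interval of analyticity, each inequality defining the polytope $\operatorname{co}U$ is active either always or only at isolated times. So $v_\omega$ stays in one face on that interval, and lies in its relative interior except at isolated times. ∎

We do not know whether (H2) can be omitted for analytic systems with several inputs.

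The proof of the theorem rests on two lemmas. The first produces cycles.

**Lemma 3.3** Let $M$ be a leaf of a $V$-chart. Let $\Gamma$ be a set of processes on $[a,b]$ with controls in $\operatorname{co}V$ and graphs in $M$. Let $E$ be the set of points $\bar z(t)$ such that $(z,v)\in\Gamma$, $t\in(a,b)$ is a Lebesgue point of $v$, and $v(t)\in\operatorname{ri}\operatorname{co}V$.

If $E$ is not a null subset of $M$, then there are $(z_i,v_i)\in\Gamma$ and $t_i',t_i\in[a,b]$, $1\le i\le k$, such that, with indices taken modulo $k$,

$$\bar z_i(t_i')\ll\bar z_{i+1}(t_{i+1})\qquad\forall\,i. \tag{3.1}$$

*Proof.* For $w\in\mathbb Q^m$ and rational $\eta,h>0$, let $E(w,\eta,h)$ be the set of points $\bar z(t)$ with $(z,v)\in\Gamma$, $t\in[a+h,b]$ and

$$\int_{t-s}^t|v-w|\le\eta s\qquad\forall\,s\in[0,h].$$

There are countably many such sets. Hence we can choose $p\in E$ that has the property in Lemma 2.5(b) for each of them that contains it. Let $v_*\in\operatorname{ri}\operatorname{co}V$ be a Lebesgue value witnessing that $p\in E$.

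We first construct a cycle for the fields $\hat X_v$ at $p$. Write $q\to q'$ if

$$e^{-s\hat X_{v_*}}q\ll q'\quad\text{for some }s\ge0,$$

where $\ll$ refers to $\{\hat X_u:u\in V\}$. Let $R\subseteq\mathbb R^{d+1}$ be the set of points reached from $0$ in one or more such steps. It is invariant under the forward flows of the $\hat X_u$. By Krener's theorem, $R$ is nonempty and $e^{-s\hat X_{v_*}}R\subseteq\overline R$ for $s\ge0$. Thus $\overline R$ is forward invariant under the fields $\hat X_u$ and $-\hat X_{v_*}$. By the product formula for flows, it is forward invariant under their nonnegative linear combinations.

For $u\in V$ we can write $v_*=\alpha u+(1-\alpha)u'$ with $u'\in\operatorname{co}V$ and $0<\alpha<1$, because $v_*$ is a relative interior point. Hence

$$-\hat X_u=\alpha^{-1}\big((1-\alpha)\hat X_{u'}-\hat X_{v_*}\big)$$

is one of these combinations. Chow's theorem now gives $\overline R=\mathbb R^{d+1}$. In particular $R$ meets the nonempty open set $\{q:q\ll0\}$, and so $0\in R$ by transitivity. We obtain points $q_1,\dots,q_k$ and numbers $s_i\ge0$ with

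$$e^{-s_i\hat X_{v_*}}q_i\ll q_{i+1}\qquad(i\bmod k). \tag{3.2}$$

Next we transfer this cycle to $M$. Suppose that processes $(z_i,v_i)\in\Gamma$ and times $t_i\ge a+\tau s_i$ satisfy

$$|\delta_\tau^{-1}\bar z_i(t_i)-q_i|<\eta,\qquad \int_{t_i-\tau s_i}^{t_i}|v_i-v_*|\le2\eta\tau s_i. \tag{3.3}$$

By Lemma 2.5(a) and Gronwall's inequality, the curve $s\mapsto\delta_\tau^{-1}\bar z_i(t_i-\tau s)$ is uniformly close on $[0,s_i]$ to $s\mapsto e^{-s\hat X_{v_*}}q_i$ when $\eta$ and $\tau$ are small. The finitely many relations (3.2) are stable. So there is a rational $\eta>0$ such that, for all small $\tau$, (3.3) implies (3.1) with $t_i'=t_i-\tau s_i$.

Finally, choose $w\in\mathbb Q^m$ with $|w-v_*|<\eta/2$. Then $p\in E(w,\eta,h)$ for some $h$. By the choice of $p$, for all small $\tau$ this set meets the image under $\delta_\tau$ of the open $\eta$-ball about each $q_i$. Once also $\tau\max_is_i\le h$, the corresponding processes satisfy (3.3). ∎

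For each $V\in\mathcal V$, fix countably many $V$-charts covering the open set where the rank of $\mathcal L_V$ is locally constant. Call a compact interval $J$ *admissible* for a process $(z,v)$ if, for some $V\in\mathcal V$ and one of these $V$-charts $W$,

- $\bar z(J)\subset W$ and $v(t)\in\operatorname{co}V$ for almost every $t\in J$; and
- $v(t)\in(\operatorname{ri}\operatorname{co}V)\setminus U$ on a subset of $J$ of positive measure.

This is a Borel condition on the restriction of the process to $J$.

**Lemma 3.4** Let $A\subseteq\Omega$ be Borel, and let $(x_\omega,u_\omega)$, $\omega\in A$, be a Borel family of processes on $J=[a,b]$. Suppose that $J$ is admissible for each of them and that their chattering measure is absolutely continuous. Let $\varepsilon>0$ and a countable Borel partition of $A$ be given.

Then there are a permutation $\sigma$ of $A$ preserving each cell, and a measurable family of ordinary processes on $J$ whose trajectories $\beta_\omega$ satisfy, almost surely,

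$$\beta_\omega(a)=x_\omega(a),\qquad\beta_\omega(b)=x_{\sigma\omega}(b),\qquad\max_J|\beta_\omega-x_\omega|\le\varepsilon. \tag{3.4}$$

*Proof.* Refine the partition so that, on each cell, the pair $(V,W)$ is fixed and the trajectories differ by less than $\varepsilon/2$ in the uniform norm. It suffices to construct $\sigma$ and $\beta$ on *some* subset of positive measure of any given subset $B$ of a cell with $P(B)>0$. Indeed, a maximal disjoint family of such subsets is countable and covers $A$ up to a null set.

Replace $W$ by its intersection with the open $\varepsilon/2$-tube about one trajectory of the cell, extended by constants outside $J$. The last condition in (3.4) then holds for every arc whose graph lies in $W$.

If $d=0$, the fields $X_u$, $u\in V$, are parallel on $W$ and have the same $t$-component, so they coincide. We may then take $\sigma$ to be the identity and $\beta_\omega=x_\omega$, with a constant control. Assume from now on that $d\ge1$.

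Let $c(\omega)$ be the value of the coordinate $c$ along $\bar x_\omega$, and disintegrate $P|_B=\int P_c\,d\lambda(c)$. Define

$$\chi_c(S)=\int\big|\{t\in J:\ \bar x_\omega(t)\in S,\ u_\omega(t)\in(\operatorname{ri}\operatorname{co}V)\setminus U\}\big|\,dP_c(\omega).$$

For almost every $c$ this is a nonzero measure on the corresponding leaf. The measure $\int\chi_c\,d\lambda$ is absolutely continuous by hypothesis. By Fubini's theorem and uniqueness of disintegration, $\chi_c$ is absolutely continuous on its leaf for $\lambda$-almost every $c$. For such $c$ the measure $P_c$ has no atoms, since an atom would make $\chi_c$ charge a Lipschitz curve in a manifold of dimension at least two.

For such $c$, apply Lemma 3.3 to the processes with $\omega\in B$ and $c(\omega)=c$ whose trajectories lie in the support of the $P_c$-law of $x_\omega$. The set $E$ carries $\chi_c$, so it is not null, and we obtain a cycle. The relations (3.1) are stable, also under a small change of leaf. Hence there are sets $O_1,\dots,O_k$ in a fixed countable base of $C(J,\mathbb R^n)$ such that $P_c(x_\omega\in O_i)>0$ for all $i$, and:

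$(*)$ whenever $\omega,\omega'\in B$, $c(\omega)=c(\omega')$, $x_\omega\in O_i$ and $x_{\omega'}\in O_{i+1}$, there are $t',t\in J$ with $\bar x_\omega(t')\ll\bar x_{\omega'}(t)$ in their common leaf.

There are only countably many tuples $(O_1,\dots,O_k)$. So for one tuple satisfying $(*)$, some $\rho>0$, and a set $L$ with $\lambda(L)>0$, we have $P_c(x_\omega\in O_i)\ge\rho$ for all $i$ and all $c\in L$.

Using the $[0,1]$-coordinate of Lemma 2.6, choose successively disjoint sets

$$B_i\subseteq\{\omega\in B:\ c(\omega)\in L,\ x_\omega\in O_i\}\quad\text{with}\quad P_c(B_i)=\rho/k\ \text{ for almost every }c\in L.$$

Lemma 2.6, applied now to each $B_i$, gives measure-preserving isomorphisms $B_i\to B_{i+1}$ that preserve $c$. Together they form a permutation $\sigma$ of $\bigcup_iB_i$.

For $\omega\in B_i$, take $t',t$ as in $(*)$ with $\omega'=\sigma\omega$. Note that $t'<t$. We apply the Filippov–Ważewski Theorem twice, with controls in $V$. First approximate $x_\omega$ on $[a,t']$, keeping its value at $a$. Then, in reverse time, approximate $x_{\sigma\omega}$ on $[t,b]$, keeping its value at $b$. Close approximations stay in $W$, and hence in the common leaf. By stability, their free ends are still related by $\ll$. Joining these ends gives an ordinary trajectory satisfying (3.4).

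Being ordinary and satisfying (3.4) are Borel conditions. The Jankov–von Neumann theorem [14, Theorem 18.1] therefore provides a measurable choice. ∎

*Proof of Theorem 3.1.* Call *dyadic* the intervals $[T_j,T_{j+1}]$ and those obtained from them by repeated bisection. List them as $J_k=[a_k,b_k]$, $k\ge1$, so that each precedes its two halves. Choose $S_k\uparrow T$ with $b_k\le S_k<T$, and put

$$\varepsilon_k=2^{-k-1}\min\big\{1,\ \min_{[0,S_k]}r\big\}.$$

We construct inductively Borel families of processes $(x^k_\omega,u^k_\omega)$, sets $A_k$, and permutations $\sigma_k$ and $\pi_k$, discarding null sets as needed. Initially $(x^0_\omega,u^0_\omega)=\omega$ and $\pi_0$ is the identity. At step $k$, let

$$D_k=\bigcup\{A_j:\ j<k,\ J_j\supset J_k\},$$

and let $A_k$ be the set of $\omega\notin D_k$ such that $J_k$ is admissible for $(x^{k-1}_\omega,u^{k-1}_\omega)$. By separability, there is a countable Borel partition of $A_k$ such that any $\omega,\omega'$ in one cell satisfy the following:

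- they belong to the same sets among $A_1,\dots,A_{k-1}$;
- $|x^{k-1}_\omega-x^{k-1}_{\omega'}|\le\varepsilon_k$ and $|z_{\pi_{k-1}\omega}-z_{\pi_{k-1}\omega'}|\le\varepsilon_k$ on $[0,S_k]$;
- $\int_0^{S_k}|u^{k-1}_\omega-u^{k-1}_{\omega'}|\le2^{-k}$; and
- $\operatorname{dist}(\omega,\omega')\le2^{-k}$ and $\operatorname{dist}(\pi_{k-1}\omega,\pi_{k-1}\omega')\le2^{-k}$.

Apply Lemma 3.4 on $J_k$ with this partition and $\varepsilon_k$; its absolute continuity hypothesis is checked below. Extend the resulting $\sigma_k$ by the identity outside $A_k$, and set $\pi_k=\pi_{k-1}\sigma_k$. Outside $A_k$ the process is left unchanged. For $\omega\in A_k$ put

$$x^k_\omega=\begin{cases}x^{k-1}_\omega&\text{on }[0,a_k],\\ \beta_\omega&\text{on }[a_k,b_k],\\ x^{k-1}_{\sigma_k\omega}&\text{on }[b_k,T),\end{cases} \tag{3.5}$$

and concatenate the controls in the same way.

To justify the use of the lemma, consider the effect of a step $j<k$ on the restrictions to $J_k$. There are three possibilities.

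- If $J_j$ lies to the right of $J_k$, there is no effect.
- If $J_j$ lies to the left of $J_k$, the restrictions are relabelled by $\sigma_j$, which preserves $A_1,\dots,A_j$.
- If $J_j\supset J_k$, the restrictions become ordinary on $A_j$ and are unchanged elsewhere.

By induction on $j$, the restriction of $(x^{k-1}_\omega,u^{k-1}_\omega)$ to $J_k$ is ordinary for $\omega\in D_k$. For $\omega\notin D_k$ it equals the restriction of the original process $\theta_k\omega$, for some permutation $\theta_k$. The chattering measure needed in Lemma 3.4 is thus dominated by $\chi$, and (H1) applies.

We next show that the relaxed controls disappear. For an interval $J$ let

$$N_k(J)=\int\big|\{t\in J:\ u^k_\omega(t)\notin U\}\big|\,dP(\omega).$$

By (3.5) this is nonincreasing in $k$. The description of the restrictions just given yields

$$N_k(J_k)\le\int_{\{\omega:\ J_k\text{ is not admissible for }\omega\}}\big|\{t\in J_k:\ v_\omega(t)\notin U\}\big|\,dP(\omega). \tag{3.6}$$

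For almost every $(\omega,t)$ with $v_\omega(t)\notin U$, all sufficiently short dyadic intervals containing $t$ are admissible for $\omega$. Indeed, take $V$ from (H2). By (H1) and (H3) we may assume that $\bar z_\omega(t)$ lies in one of the chosen $V$-charts. We may also assume that $t$ is a density point of $\{s:v_\omega(s)\in(\operatorname{ri}\operatorname{co}V)\setminus U\}$.

Sum (3.6) over the dyadic subintervals of $[T_j,T_{j+1}]$ of one generation, and let the generation tend to infinity. Dominated convergence gives

$$\lim_{k\to\infty}N_k([T_j,T_{j+1}])=0\qquad\forall\,j. \tag{3.7}$$

We now pass to the limit. Since $|x^k_\omega-x^{k-1}_\omega|\le\varepsilon_k$ on $[0,S_k]$, the trajectories converge locally uniformly to some $\gamma_\omega$. For $t\le S_k$,

$$\int_0^t|u^k_\omega-u^{k-1}_\omega|\le2^{-k}+\operatorname{diam}(U)\,\big|J_k\cap[0,t]\big|\,\mathbf 1_{A_k}(\omega).$$

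The right side is summable in $k$, because the intervals $J_k$ with $\omega\in A_k$ have disjoint interiors. Hence $u^k_\omega$ converges in $L^1_{\rm loc}$ to some $u_\omega$, and $(\gamma_\omega,u_\omega)$ is a process. By (3.7), the expectation of $\int_0^t\operatorname{dist}(u_\omega,U)$ vanishes for every $t<T$. So this process is almost surely ordinary. Each step (3.5) preserves the initial value and the law at every $T_j$, and therefore so does the limit.

The last property of the cells shows that both $\pi_k$ and $\pi_k^{-1}=\sigma_k^{-1}\pi_{k-1}^{-1}$ converge almost everywhere. Their limits $\pi$ and $\pi'$ preserve $P$. The associated composition operators on $L^2(P)$ are isometries that converge on bounded continuous functions, so they converge strongly. It follows that $\pi\pi'$ and $\pi'\pi$ are the identity almost everywhere. Thus $\pi$ is a permutation.

Finally, let $e^k_\omega=x^k_\omega-z_{\pi_k\omega}$, so that $e^0_\omega=0$. For $t\ge b_k$ we have $e^k_\omega(t)=e^{k-1}_{\sigma_k\omega}(t)$, while for $t\le b_k$,

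$$|e^k_\omega(t)|\le|e^{k-1}_\omega(t)|+2\varepsilon_k\le|e^{k-1}_\omega(t)|+2^{-k}r(t).$$

By induction, $|e^k_\omega|\le(1-2^{-k})r$ on $[0,T)$ almost surely. Letting $k\to\infty$ gives $|\gamma_\omega-z_{\pi\omega}|\le r$. ∎

# 4 Lipschitz Systems

If a small fraction of the ensemble may be given up, then smoothness, (H2) and (H3) are not needed.

**Theorem 4.1** *Let the $f_i$ be locally Lipschitz, and let $P$ be an ensemble such that $z_\omega(T_j)$ has an absolutely continuous law for every $j\ge0$. Let $r:[0,T)\to\mathbb R_{>0}$ be continuous. Let $R$ be the set of pairs $(\omega,\omega')$ for which some ordinary trajectory $\gamma$ satisfies*

$$\gamma(0)=z_{\omega'}(0),\qquad|\gamma(t)-z_\omega(t)|\le r(t)\quad\forall\,t\in[0,T).$$

*Then for each $\varepsilon>0$ there is a probability measure $\Pi$ on $\Omega\times\Omega$, with both marginals equal to $P$, such that $\Pi(R)>1-\varepsilon$.*

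*Proof.* The set $R$ is a projection of a closed set, and hence a Suslin set. For such sets, Kellerer's duality theorem [15] states that

$$\sup_\Pi\Pi(R)=\inf\big\{P(A)+P(A'):\ R\subseteq(A\times\Omega)\cup(\Omega\times A')\big\},$$

where $\Pi$ ranges over the measures with both marginals $P$, and $A,A'$ are Borel. If the infimum were less than $1$, some compact $K_0$ of positive measure would satisfy $R\cap(K_0\times K_0)=\emptyset$. We rule this out by iterating a density argument of Steinhaus type.

Let $I_j=[T_j,T_{j+1}]$ and $r_j=\min_{I_j}r$. Given a compact $K_j$ of positive measure, choose a compact $K_j'\subseteq K_j$ of positive measure whose trajectories differ by at most $r_j/2$ on $I_j$. Let $C_j=\{z_\omega(T_j):\omega\in K_j'\}$. Let $C_j'$ be the set where the density of the law of $z_\omega(T_{j+1})$ under $P|_{K_j'}$ is positive. By absolute continuity, some trajectory $z^*$ from $K_j'$ passes through a density point of $C_j$ at time $T_j$ and through a density point of $C_j'$ at time $T_{j+1}$.

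For small $\rho>0$, the Filippov–Ważewski Theorem in reverse time gives an ordinary control $u^j$ on $I_j$ whose solution ending at $z^*(T_{j+1})$ stays within $\rho$ of $z^*$. Let $B_\rho$ be the closed $\rho$-ball about this end point. By Gronwall's inequality there is a constant $\ell$, independent of small $\rho$, with the following properties:

- the solutions with control $u^j$ ending in $B_\rho$ exist on $I_j$ and stay within $(\ell+1)\rho$ of $z^*$; and
- the map $\Lambda$ from their final to their initial values is $\ell$-bi-Lipschitz.

For small $\rho$, the set $\Lambda(C_j'\cap B_\rho)$ thus has measure at least $\ell^{-n}|B_\rho|/2$. It lies in the $(\ell+1)\rho$-ball about $z^*(T_j)$, in which the complement of $C_j$ has measure $o(\rho^n)$. We may therefore fix $\rho$ so that $(\ell+1)\rho\le r_j/2$ and $|C_j'\cap B_\rho\cap\Lambda^{-1}(C_j)|>0$. Then

$$K_{j+1}=\{\omega\in K_j':\ z_\omega(T_{j+1})\in B_\rho\cap\Lambda^{-1}(C_j)\}$$

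is compact and has positive measure.

Take $\omega\in\bigcap_jK_j$, and let $u$ be the concatenation of the $u^j$. Let $\gamma_k$ be the solution with control $u$ and $\gamma_k(T_k)=z_\omega(T_k)$. Downward induction on $j<k$ shows that $\gamma_k$ exists on $I_j$, stays there within $r_j$ of $z_\omega$, and satisfies $\gamma_k(T_j)\in C_j$. By the Arzelà–Ascoli theorem, a subsequence converges to a solution $\gamma$ with the same control $u$, with $|\gamma-z_\omega|\le r$ and $\gamma(0)\in C_0$. Hence $R$ meets $K_0\times K_0$. ∎

# 5 Examples

Throughout this section $U=\{-1,1\}$, $T=\infty$, and $r(t)\to0$ as $t\to\infty$. The first example shows that the permutation in Theorem 3.1 may have to move almost every point.

**Example 5.1** Consider

$$\dot x_1=u,\qquad\dot x_2=x_1,\qquad\dot x_3=x_1^2.$$

The control $v\equiv0$ generates the volume-preserving flow $z_\xi(t)=(\xi_1,\ \xi_2+t\xi_1,\ \xi_3+t\xi_1^2)$. If $\gamma$ is ordinary and $\gamma(0)=\xi$, then $e=\gamma-z_\xi$ satisfies

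$$e_3(t)-2\xi_1e_2(t)=\int_0^t(\gamma_1(s)-\xi_1)^2\,ds.$$

The right side is nondecreasing and is positive for $t>0$. So no $z_\xi$ can be approximated within $r$ from its own initial value, or even met again at a later time.

Nevertheless, let $\mu$ be any absolutely continuous probability measure on $\mathbb R^3$. Corollary 3.2 gives an invertible $\mu$-preserving map $\pi$ such that, for $\mu$-almost every $\xi$, an ordinary trajectory from $\xi$ stays within $r$ of $z_{\pi\xi}$. □

The next example, based on the mechanism of the counterexamples in [11, 12], shows that (H1) cannot be replaced by absolute continuity of the initial law.

**Example 5.2** Let $\dot x_1=u$, $\dot x_2=x_1^2$, with the initial state uniform on the unit square. Each relaxed trajectory moves to $x_1=0$ at full speed and then rests. With $g(x)=x_2+|x_1|^3/3$, we have $z_2(\infty)=g(z(0))$.

An ordinary trajectory satisfies $|\gamma_1(t)|\ge|\gamma_1(0)|-t$, and $\gamma_1$ vanishes on no interval. Hence $\gamma_2(\infty)>g(\gamma(0))$. With $R$ defined as in Theorem 4.1, it follows that

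$$g(z_\omega(0))>g(z_{\omega'}(0))\qquad\forall\,(\omega,\omega')\in R. \tag{5.1}$$

The two sides have equal expectations under any $\Pi$ with both marginals $P$, so $\Pi(R)<1$. Here (H2) and (H3) hold, but the chattering measure is carried by $\{x_1=0\}$. □

The last example shows that (H3) cannot be omitted from Theorem 3.1, and that Theorem 4.1 cannot be improved to $\Pi(R)=1$.

**Example 5.3** Let $C\subset[0,1]$ be a Cantor set of positive measure, and let $\varphi\ge0$ be a $C^\infty$ function whose zero set is $C$. Consider

$$\dot x_1=u,\qquad\dot x_2=\varphi(x_1),$$

and the ensemble that is uniformly distributed on $C\times[0,1]$ and at rest. Its law is absolutely continuous at all times, and (H2) holds. The first component of an ordinary trajectory sweeps out an interval, and so spends positive time outside $C$. Thus (5.1) holds with $g(x)=x_2$, and again $\Pi(R)<1$. □

# 6 Transport and Almost Global Attractivity

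On a finite interval, Theorem 3.1 gives an exact bang-bang principle for measures. By Example 5.1, the corresponding statement for single trajectories is false.

**Proposition 6.1** Let $T<\infty$, let the $f_i$ be real analytic, and suppose that $U$ contains the relative boundary of $\operatorname{co}U$. Let $(\mu_t)_{0\le t\le T}$ be a weakly continuous curve of probability measures, supported in a fixed compact set, that solves

$$\partial_t\mu_t+\operatorname{div}\big(f(t,x,v(t,x))\,\mu_t\big)=0$$

for a Borel feedback $v$ with values in $\operatorname{co}U$. If $\mu_t$ is absolutely continuous for almost every $t$, then there is a random solution $\gamma$ of (1.1) such that $\gamma(0)$ has law $\mu_0$ and $\gamma(T)$ has law $\mu_T$.

*Proof.* By the superposition principle [3, Theorem 8.2.1], the $\mu_t$ are the time marginals of a probability measure on solutions of $\dot z=f(t,z,v(t,z))$. This defines an ensemble satisfying (H1). Apply Corollary 3.2(i) with $r(t)=T-t$. The trajectories obtained extend to $[0,T]$, with $\gamma_\omega(T)=z_{\pi\omega}(T)$. ∎

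In [12], infinite-time relaxation is applied to attractivity from every initial state. Theorem 4.1 allows a null set of exceptions.

**Proposition 6.2** Let $T=\infty$, let the $f_i$ be locally Lipschitz, and let $K\subseteq\mathbb R^n$ be closed and nonempty. Suppose that, for almost every initial state, all solutions of (1.1) defined on $[0,\infty)$ converge to $K$. Then, for every ensemble whose laws at the times $T_j$ are absolutely continuous, almost every trajectory converges to $K$.

In particular, let $v(t,x)\in\operatorname{co}U$ be a locally Lipschitz feedback whose closed loop is forward complete. Then the closed-loop solution converges to $K$ from almost every initial state.

*Proof.* Apply Theorem 4.1 with $r(t)=e^{-t}$. The point $z_{\omega'}(0)$ almost surely avoids the exceptional null set. Hence $z_\omega$ converges to $K$ with probability greater than $1-\varepsilon$, for every $\varepsilon>0$.

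For the last assertion, start the closed loop from a Gaussian distribution. Its flow maps are locally bi-Lipschitz, so the law of the state remains absolutely continuous. ∎
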